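# Inverse Tension Problems Without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a feasible tension on a connected digraph be given. The *inverse minimum cost tension problem* asks for the smallest change of the arc costs that makes this tension optimal. Güler's theorem states that, under the unit weight rectilinear norm, the size of this change is minus the minimum cost of a collection of arc-disjoint residual cuts. We give a short proof from the definitions. Each arc of a cheapest collection is made more expensive until a tie occurs, and averaging the tied collections shows that the resulting costs solve the problem. The proof needs no circulations, no duality or separation theorem, and no total unimodularity.

We also give direct proofs, for arbitrary positive weights, of the companion results for the rectilinear and Chebyshev norms and for the rectilinear inverse of a maximum tension problem with finite optimum. Finally, we show that the two extensions to linear monotropic programs in Güler's report fail as stated, and we prove corrected formulas.

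**Keywords:** inverse optimization, tensions, residual cuts, min-max theorems, monotropic programming

## 1 Introduction

In an *inverse optimization problem* a feasible solution is prescribed, and the data are to be changed as little as possible so that it becomes optimal. For network problems, the size of this change often has a combinatorial description.

Ahuja and Orlin [1] treat inverse linear programs by duality. In [2] they describe inverse minimum cost flows through arc-disjoint cycles and minimum mean cycles. Güler [7] obtains the corresponding results for tensions, with cuts in place of cycles. Her main theorem, the rectilinear formula [7, Theorem 2], is our subject. Min-max formulas for other inverse problems have since been derived by Frank and Murota [6] for box-TDI polyhedra, by Bérczi *et al.* [3] from linear programming duality, and by Frank and Horváth [5] from packing and covering theorems for digraphs.

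The difficulty in the rectilinear formula is to produce a cost vector that attains the easy lower bound. The proof in [7] quotes two optimality criteria and reads the new costs off a circulation with prescribed signs of the reduced costs. The existence of that circulation, conditions (7a)–(7b) there, is itself a strong duality statement. The shortest complete earlier route known to us follows [1]. It describes the permitted costs by circulations, dualizes the resulting linear program, takes an integral optimum, and splits it into cuts. The two uses of duality can be merged into one separation argument, but that argument still supplies the new costs.

We keep only the splitting into cuts, in a form that also gives integrality, and replace everything else by one greedy pass over the arcs. The full proof consists of Lemma 1 and the proof of Theorem 2. It cites no result and constructs the new costs explicitly.

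Several of its ingredients are familiar. Cutting a potential at its levels is classical, and averaging over a threshold to prove integrality appears in Bertsimas *et al.* [4]. Acting on an element that every optimal solution uses is a device from short proofs of König's theorem, such as Rizzi's [8]. Averaging optimal vertices is the usual way to reach the relative interior of an optimal face. Our contribution is the one-pass argument that combines these ideas, which we have not seen elsewhere.

Let $G=(N,A)$ be a finite connected digraph, and write $a_{ij}$ for an arc from $i$ to $j$. A vector $x\in\mathbb R^A$ is a *tension* if some *potential* $\pi\in\mathbb R^N$ satisfies $x_a=\pi_j-\pi_i$ for every arc $a=a_{ij}$. Given bounds $t_a\in\mathbb R\cup\{-\infty\}$ and $T_a\in\mathbb R\cup\{+\infty\}$, a tension $\theta$ is *feasible* if $t\le\theta\le T$.

We fix a feasible tension $\hat\theta$ and a cost vector $c\in\mathbb R^A$. A vector $d\in\mathbb R^A$ is *admissible* if $\hat\theta$ minimizes $d\cdot\theta$ over all feasible tensions. The inverse problem is to find an admissible $d$ closest to $c$. Consider the convex cone
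$$C=\{x \text{ a tension}:\ x_a\le 0\text{ if }\hat\theta_a=T_a,\quad x_a\ge 0\text{ if }\hat\theta_a=t_a\}.$$
Every feasible $\theta$ has $\theta-\hat\theta\in C$. Conversely, for $x\in C$ the tension $\hat\theta+\epsilon x$ is feasible when $\epsilon>0$ is small. Hence
$$d\text{ is admissible}\iff d\cdot x\ge0\ \text{ for all }x\in C.\tag{1}$$

Section 2 proves the main theorem and its weighted form. Sections 3 and 4 treat the Chebyshev norm and the inverse maximum tension problem. Section 5 deals with monotropic programs, and Section 6 concludes.

## 2 Inverse Minimum Cost Tensions Under the $L_1$ Norm

A set $\emptyset\ne S\subsetneq N$ defines a *cut* $\omega$, whose *forward* arcs leave $S$ and whose *backward* arcs enter $S$. Let $\chi_\omega$ be $1$ on the forward arcs, $-1$ on the backward arcs and $0$ elsewhere. This is the tension of the potential that is $0$ on $S$ and $1$ off $S$. The *cost* of $\omega$ is $c\cdot\chi_\omega$. The cut is ***residual*** if $\hat\theta_a<T_a$ on its forward arcs and $\hat\theta_a>t_a$ on its backward arcs, that is, if $\chi_\omega\in C$.

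As in [7], cuts are ***arc-disjoint*** if no arc is forward in two of them and no arc is backward in two of them. We call a possibly empty collection $\Omega$ of arc-disjoint residual cuts a *packing*, and put $\chi_\Omega=\sum_{\omega\in\Omega}\chi_\omega$ and $Cost(\Omega)=c\cdot\chi_\Omega$. Let
$$X=\{\chi_\Omega:\Omega\text{ a packing}\},\qquad Q=C\cap[-1,1]^A .$$
By the definitions, $X$ is finite and $0\in X\subseteq Q$.

**Lemma 1.** *$Q$ is the convex hull of $X$.*

**Proof:** Let $x\in C$ have potential $\pi$. For $r\in I=[\min\pi,\max\pi)$, let $\omega(r)$ be the cut defined by $\{i:\pi_i\le r\}$. An arc $a=a_{ij}$ is forward in $\omega(r)$ when $\pi_i\le r<\pi_j$, and backward when $\pi_j\le r<\pi_i$. So $a$ belongs to $\omega(r)$ on a half-open interval of length $|x_a|$, and always with the sign of $x_a$. Therefore every $\omega(r)$ is residual, and
$$x_a=\int_I\chi_{\omega(r)}(a)\,dr,\qquad |x_a|=\int_I|\chi_{\omega(r)}(a)|\,dr.\tag{2}$$

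If $x\in Q$, each of these intervals contains at most one point of $s+\mathbb Z$, for any real $s$. The cuts $\omega(r)$ with $r\in I\cap(s+\mathbb Z)$ thus form a packing $\Omega_s$. By (2), $x=\int_0^1\chi_{\Omega_s}\,ds$. The integrand is a step function, so this is a convex combination of points of $X$. The reverse inclusion holds because $Q$ is convex. ■

**Theorem 2** (Güler [7, Theorem 2])**.** *Let $\Omega^*$ be a packing of minimum cost. Then*
$$\min\{\|d-c\|_1: d\text{ admissible}\}=-Cost(\Omega^*).$$

**Proof:** Put $x=\chi_{\Omega^*}$. An admissible $d$ has $d\cdot x\ge0$, so
$$-c\cdot x\le(d-c)\cdot x\le\|d-c\|_1 .$$

To attain this bound, start with $d=c$. Call $d\cdot(y-x)$ the *gap* of a point $y\in X$. Initially all gaps are nonnegative. Visit each arc $a$ with $|x_a|=1$ once, in any order, and add $\delta_ax_a$ to $d_a$, where
$$\delta_a=\min\left\{\frac{d\cdot(y-x)}{1-x_ay_a}\ :\ y\in X,\ y_a\ne x_a\right\}\ \ge 0 .$$
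The minimum exists because $X$ is finite and contains $0$. This step lowers the gap of each $y$ by $\delta_a(1-x_ay_a)\ge0$. By the choice of $\delta_a$, no gap becomes negative, and some $y$ with $y_a\neq x_a$ now has gap zero. Since gaps never increase, that $y$ keeps gap zero to the end.

For the final $d$, let $z$ be the average of the points of $X$ with gap zero. By Lemma 1 these points minimize $d$ over $Q$, and hence so does $z$. They include $x$ and, for each arc with $|x_a|=1$, a point that differs from $x$ on that arc. Therefore $|z_a|<1$ for every arc, and $\lambda z\in Q$ for some $\lambda>1$. Comparing $z$ with $\lambda z$ and with $0$ gives $d\cdot z=0$.

Thus $d$ is nonnegative on $Q$, and by scaling on $C$, so it is admissible by (1). Also $d\cdot x=d\cdot z=0$, whence
$$\|d-c\|_1=\sum_{a:\,|x_a|=1}\delta_a=(d-c)\cdot x=-c\cdot x=-Cost(\Omega^*).\qquad ■$$

This completes the proof of the main theorem. The same argument gives the weighted reduction, which is obtained in [1, 7] by dualization.

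**Corollary 3.** *For weights $w_a>0$,*
$$\min\Big\{\sum_{a\in A}w_a|d_a-c_a| : d\cdot x\ge0\text{ for all }x\in C\Big\}=-\min\{c\cdot x: x\in C,\ |x_a|\le w_a\text{ for all }a\}.$$
*This remains true if $C$ is replaced by any polyhedral cone in $\mathbb R^A$.*

**Proof:** Passing to the coordinates $x_a/w_a$, $w_ac_a$ and $w_ad_a$ reduces the claim to unit weights for another polyhedral cone. The proof of Theorem 2 used only that $X$ is a finite set containing $0$ whose convex hull is $C\cap[-1,1]^A$. A bounded polyhedron is the convex hull of its finitely many vertices, so we may take for $X$ these vertices together with $0$. ■

For our cone $C$, the right-hand side is a minimum cost tension problem on $G$. Its upper bound on $a$ is $0$ if $\hat\theta_a=T_a$ and $w_a$ otherwise. Its lower bound is $0$ if $\hat\theta_a=t_a$ and $-w_a$ otherwise.

## 3 Inverse Minimum Cost Tensions Under the $L_\infty$ Norm

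Here too the costs can be fixed one arc at a time. The step we use is the classical one-dimensional step in the proof of the Hahn–Banach theorem, written out in full.

For weights $w_a>0$, define
$$\mu^*=\min_{\omega\text{ residual}}\ \frac{c\cdot\chi_\omega}{\sum_{a\in\omega}1/w_a},$$
with $\mu^*=+\infty$ if no cut is residual. For unit weights, $\mu^*$ is the minimum mean cost of a residual cut, and the next result is [7, Theorem 6].

**Theorem 4.** *The minimum of $\max_a w_a|d_a-c_a|$ over admissible $d$ is $\epsilon=\max(0,-\mu^*)$.*

**Proof:** Let $d$ be admissible and put $\eta=\max_aw_a|d_a-c_a|$. Every residual cut satisfies $0\le d\cdot\chi_\omega\le c\cdot\chi_\omega+\eta\sum_{a\in\omega}1/w_a$. Hence $\eta\ge\epsilon$.

For the converse, put $\rho_a=\epsilon/w_a$ and $h_a(\xi)=c_a\xi+\rho_a|\xi|$. Then
$$\sum_{a\in A}h_a(x_a)\ge0\quad\text{for all }x\in C.\tag{3}$$
Indeed, this holds for the vectors of residual cuts by the choice of $\epsilon$, and (2) extends it to $C$. We replace each $h_a$ in turn by a linear function $d_a\xi$ with $|d_a-c_a|\le\rho_a$, preserving (3). At the end, (3) says that $d$ is admissible.

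When arc $a$ is treated, let $g(x)$ be the sum of the other current terms in (3). The function $g$ is subadditive and positively homogeneous. Set
$$d_a=\sup\big(\{c_a-\rho_a\}\cup\{-g(x):x\in C,\ x_a=1\}\big).$$
By (3), $d_a\le c_a+\rho_a$, so $|d_a-c_a|\le\rho_a$.

We must check that $g(y)+d_ay_a\ge0$ for $y\in C$. By scaling, we may assume $y_a\in\{0,1,-1\}$. The case $y_a=0$ is (3), and the case $y_a=1$ follows from the definition of $d_a$. If $y_a=-1$, then (3) gives $g(y)\ge c_a-\rho_a$. It also gives $g(x)+g(y)\ge g(x+y)\ge0$ for every $x\in C$ with $x_a=1$. Thus $g(y)\ge d_a$, as required. ■

## 4 Inverse Maximum Tensions Under the $L_1$ Norm

For completeness we include the remaining tension result of [7]. The proof is the standard shortest path argument that also underlies [7, Section 4].

The maximum tension problem maximizes the tension on a distinguished arc $a_{pq}$ with bounds $(-\infty,\infty)$. Its inverse asks for bounds $\hat t\le\hat\theta\le\hat T$ under which $\hat\theta$ is a maximizer and $\sum_aw_a(|\hat T_a-T_a|+|\hat t_a-t_a|)$ is least. Keeping an infinite bound costs nothing, and making it finite costs $\infty$.

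Give arc $a$ the *length* $w_a(T_a-\hat\theta_a)$ when it is traversed forward, and $w_a(\hat\theta_a-t_a)$ when it is traversed backward. Let $L$ be the distance from $p$ to $q$.

**Theorem 5** ([7, Theorem 12])**.** *Suppose that the weights are positive and the maximum tension is finite. Then the inverse problem has optimal value $L$. This is also the maximum tension on $a_{pq}$ under the bounds $w_a(t_a-\hat\theta_a)$ and $w_a(T_a-\hat\theta_a)$.*

**Proof:** If $L$ were infinite, the nodes at finite distance from $p$ would define a cut along which $\hat\theta_{pq}$ could be increased without limit. So $L$ is finite.

Given bounds $\hat t\le\hat\theta\le\hat T$, call a path *tight* if $\hat\theta=\hat T$ on its forward arcs and $\hat\theta=\hat t$ on its backward arcs. If a tight $p$–$q$ path exists, summing along it shows that $\hat\theta$ is a maximizer. If none exists, the nodes reachable from $p$ by tight paths define a cut that is residual for these bounds and has $a_{pq}$ forward. Then $\hat\theta$ is not a maximizer.

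The cheapest way to make a given path tight is to move the relevant bound of each of its arcs to $\hat\theta_a$. This costs exactly the length of the path, so the optimal value is $L$.

Under the bounds in the statement, summing along a shortest path shows that the tension on $a_{pq}$ is at most $L$. The potential $\pi_i=\min(\operatorname{dist}(p,i),L)$ respects these bounds by the triangle inequality, and it attains $L$. ■

For unit weights, a $p$–$q$ path with forward arcs $P^+$ and backward arcs $P^-$ has length $\sum_{P^+}T_a-\sum_{P^-}t_a-\hat\theta_{pq}$. The path to be tightened is then a minimum path of the original problem, which is [7, Theorem 11].

## 5 Extension to Monotropic Optimization

A monotropic program with linear costs has the form $\min\{c\cdot x:Ex=b,\ t\le x\le T\}$, where $E$ is a real matrix. Fix a feasible point $\hat x$, and now let
$$C=\{x:Ex=0,\quad x_j\le0\text{ if }\hat x_j=T_j,\quad x_j\ge0\text{ if }\hat x_j=t_j\}.$$
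Criterion (1) holds for the same reason as before.

An ***elementary vector*** is a nonzero vector of $\ker E$ with inclusion-minimal support. We use the following standard fact [9, Chapter 10]: every nonzero $x\in\ker E$ is a sum of elementary vectors $e$, each satisfying $e_jx_j>0$ whenever $e_j\ne0$.

**Theorem 6.** *Under the unit weight $L_1$ and $L_\infty$ norms, the inverse problem has the optimal values*
$$-\min\{c\cdot x:x\in C,\ \|x\|_\infty\le1\}\qquad\text{and}\qquad\max\Big(\{0\}\cup\Big\{\frac{-c\cdot e}{\|e\|_1}:e\in C\text{ elementary}\Big\}\Big),$$
*respectively.*

**Proof:** The first formula is Corollary 3. Denote the second expression by $\epsilon$. The maximum exists because an elementary vector is determined by its support up to a scalar. For admissible $d$ and $e\in C$ we have $-c\cdot e\le\|d-c\|_\infty\|e\|_1$, so $\epsilon$ is a lower bound.

The elementary summands of a vector $x\in C$ lie in $C$, and their $L_1$ norms add up to $\|x\|_1$. Hence $c\cdot x+\epsilon\|x\|_1\ge0$ on $C$. This is (3), and the rest of the proof of Theorem 4 uses only that $C$ is a convex cone. ■

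Theorems 16 and 19 of [7] give different formulas. There the elementary vectors are scaled to have entries of absolute value at most $1$. The $L_1$ value is said to be minus the least cost of a collection of elementary descent directions, no two of which use a coordinate with the same sign. The $L_\infty$ formula divides the cost of $e$ by the size of its support instead of by $\|e\|_1$. Neither statement holds for general $E$.

**Example 7.** Take the constraints $x_1+x_2-2x_3=0$ and $0\le x\le1$, with $\hat x=0$ and $c=(0,0,-1)$. The elementary vectors in $C$ are the positive multiples of $(1,0,\frac12)$ and $(0,1,\frac12)$. These two vectors each have cost $-\frac12$ and support of size two. Both are positive in the third coordinate, so a disjoint collection contains at most one of them. The formulas of [7] therefore give $\frac12$ for $L_1$ and $\frac14$ for $L_\infty$.

However, $(1,1,1)\in C$, so every admissible $d$ satisfies $\sum_j(d_j-c_j)\ge1$. The true values are $1$ and $\frac13$, both attained by $d=(\frac13,\frac13,-\frac23)$.

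## 6 Conclusion and Future Work

The rectilinear inverse tension theorem follows from cutting a potential at its levels and making one greedy pass over the arcs. The proof also shows that any cheapest packing, with its arcs taken in any order, leads to an optimal cost vector. The graph enters only through the level cuts, so the pass extends to general linear constraints, although Example 7 shows that the description by disjoint elementary directions does not.

We make no claim of a better running time. It would be interesting to know whether the successive values $\delta_a$ can be updated quickly enough to compete with a single minimum cost flow computation.
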